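# Minimal L2 Transmission Rates of Normal and High-Margin Plants, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear encoder at the sensors sends scalar messages, at prescribed times, to a linear decoder at the actuators. We ask for the least average number of messages per step that keeps the infinite-horizon L2 gain of a time-invariant plant at most $\gamma$. Each mode is assigned a period and a margin. We prove that the least rate equals a last-passage value built from these numbers, up to universal constant factors and with no loss in $\gamma$. This holds for plants whose matrices are normal and commute, at every $\gamma$ above the full-communication optimum. It also holds for coupled plants with a small-gain stable part and a diagonalizable unstable part with large margins. In the first class, encoding $n$ independent loops jointly reduces the rate by at most the factor $1+\frac12+\dots+\frac1n$, and this factor is attained. Finally, for every stabilizable plant with an invertible disturbance matrix, the rate times $\ln\gamma$ tends to the sum of $\ln|\lambda|$ over the unstable eigenvalues as $\gamma\to\infty$.

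## I. INTRODUCTION

When many control loops share one link, the designer must decide how many messages the link has to carry. For a channel that carries bits, and for the goal of stability, the data-rate theorem answers this question by a sum over the modes. For a link that carries real numbers, and for the goal of a given L2 gain, one might expect another such sum: find how often each mode must be sampled, and add the frequencies.

We show that this guess can be wrong by an unbounded factor, even for loops that do not interact. One scalar message can serve several loops at once. For two classes of plants, we determine up to a constant how much such sharing is possible.

*1) Related works:* L2-consistent schedules, which compete with periodic transmission of the full state, were introduced in [1]. When the full state is sent, evenly spaced sampling is optimal [2], as it is in continuous time [3]. Aspeel, Bako and Ozay [4], building on [5], allow an encoder and count scalar messages. They express the finite-horizon problem as a rank minimization, treat it with a nuclear norm heuristic, and leave the infinite horizon open. We use their controller structure.

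Data-rate theorems [6], [7] count bits rather than messages. A recent $H_\infty$ version has a converse for scalar plants without process noise [8]. Modes that share a noisy channel are known to need different priorities [9].

Several of our ingredients are classical: completion of squares [10], matrix completion [11], [12], volume arguments [6], [7], layering of signals by amplitude [13], [14], and patience sorting [15].

*2) Contributions:* Let $\rho(\gamma)$ be the least rate of a linear, time-triggered controller. Mode $i$ has a *period* $h_i$, the longest sampling period it tolerates on its own. It also has a *margin* $m_i$, which measures logarithmically how much contamination its samples tolerate. Call a set of modes *aligned* if it can be ordered so that $\lfloor\log_2h_i\rfloor$ and $\lfloor\log_2m_i\rfloor$ are both nondecreasing, and put

$$W=\max_{I\text{ aligned}}\ \sum_{i\in I}\frac1{h_i}.\tag{1}$$

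Thus $W$ is the weight of a heaviest monotone path in a planar grid, and dynamic programming computes it.

Our main result, Theorem 1, is that $W/262\le\rho(\gamma)\le2500\,W$ for commuting normal plants and for coupled plants with large margins. These classes are Assumptions (N) and (S) below. The lower bound covers all linear encoders with memory and all schedules. The upper bound uses a periodic schedule and a memoryless encoder. The constants are not optimized.

Two sharp results follow. Theorem 2 shows that, under (N), the largest possible saving from joint encoding is exactly the harmonic number. Theorem 3 finds the limit of $\rho(\gamma)\ln\gamma$ for all stabilizable plants with an invertible disturbance matrix.

*3) Notation:* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\ell^2$ norm of a sequence or the spectral norm of a matrix. Also, $\|x\|_t^2=\sum_{\tau=0}^t|x_\tau|^2$. For a Hermitian matrix $P$, we put $P(z)=z^*Pz$.

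## II. PROBLEM STATEMENT

The plant is

$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_0=0,\quad x_t\in\mathbb R^n,$$

with $(A,B)$ stabilizable. A controller sends scalars $y_\nu$ at fixed times $t_1\le t_2\le\cdots$, finitely many per instant:

$$y_\nu=\sum_{\tau\le t_\nu}e_{(\nu,\tau)}^\top x_\tau,\qquad u_t=\sum_{\nu:\,t_\nu\le t}d_{(t,\nu)}y_\nu.\tag{2}$$

The times and the vectors $e_{(\nu,\tau)}$ form the *encoder*. The vectors $d_{(t,\nu)}$ form the *decoder*. Given $Q,R\succ0$, we require

$$\sum_{t\ge0}\left(x_t^\top Qx_t+u_t^\top Ru_t\right)\le\gamma^2\|w\|^2\quad\text{for all }w\in\ell^2.\tag{3}$$

Let $r(t)$ be the number of messages sent up to time $t$. The *rate* of the controller is $\liminf_{t\to\infty}r(t)/t$.

**Problem 1.** Determine the infimum $\rho(\gamma)$ of the rates of controllers (2) that satisfy (3).

Starting from $\Pi_0=0$, and with $x_+=Ax+Bu+Dw$, define

$$\Pi_{k+1}(x)=\min_u\max_w\left\{Q(x)+R(u)-\gamma^2|w|^2+\Pi_k(x_+)\right\}.\tag{4}$$

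Throughout, we assume that $\Pi_k$ increases to a finite limit $\Pi$ with $M:=\gamma^2I-D^\top\Pi D\succ0$.

**Remark 1.** This assumption holds whenever $\gamma$ exceeds the optimal gain of stabilizing state feedback with unrestricted communication [10, Ch. 3].

## III. EQUIVALENCE WITH AN OPEN-LOOP CONDITION

Subsection III-A removes the feedback and the decoder from Problem 1. Subsection III-B defines the quantities in (1).

### A. Eliminating the decoder

Put $L=I+DM^{-1}D^\top\Pi$ and $S=R+B^\top\Pi LB$, and let

$$\Lambda=LA,\qquad E=DM^{-1/2},\qquad C=S^{-1/2}B^\top\Pi LA.$$

The *reduced system* is $\xi_{t+1}=\Lambda\xi_t+E\omega_t$ with $\xi_0=0$. Apply an encoder to $\xi$ in place of $x$. Let $N_t$ be the space of inputs $\omega\in\ell^2$ for which all messages up to time $t$ vanish. Call the encoder *valid* if

$$\|C\xi\|_t\le\|\omega\|\quad\text{for all }t\text{ and all }\omega\in N_t.\tag{5}$$

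Taking real and imaginary parts shows that (5) then holds for complex inputs too.

**Lemma 1.** *An encoder has a decoder achieving (3) if and only if it is valid.*

*Proof.* Set

$$\omega_t=M^{1/2}w_t-M^{-1/2}D^\top\Pi(Ax_t+Bu_t),\qquad v_t=S^{1/2}u_t+Cx_t.$$

In closed loop, $w\mapsto\omega$ is a causal bijection of sequences. Moreover $x=\xi+\chi$, where $\chi_{t+1}=\Lambda\chi_t+LBu_t$ and $\chi_0=0$. A message computed from $x$ therefore differs from the one computed from $\xi$ by a linear combination of earlier messages. Completing squares gives

$$\sum_{\tau=0}^t\left(Q(x_\tau)+R(u_\tau)-\gamma^2|w_\tau|^2\right)+\Pi(x_{t+1})=\|v\|_t^2-\|\omega\|_t^2.\tag{6}$$

Suppose (3) holds. By (4), the disturbance can add at least $\Pi_k(x_{t+1})$ to the sum in (6) during $k$ further steps, and then stop. Letting $k\to\infty$ shows that the left side of (6) is nonpositive. If $\omega\in N_t$, then $u_\tau=0$ and $v_\tau=C\xi_\tau$ for $\tau\le t$. This gives (5).

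For the converse we use Parrott's theorem [11]: if the first block row and the first block column of a $2\times2$ operator matrix are contractions, then the remaining block can be chosen to make the whole matrix a contraction.

We construct contractions $\omega\mapsto(v_0,\dots,v_t)$ inductively, with $v_\tau=C\xi_\tau$ on $N_\tau$. Split the input space as $N_t\oplus N_t^\perp$, and split the output into $(v_0,\dots,v_{t-1})$ and $v_t$. The first row is a contraction by induction, and the first column is a contraction by (5). Parrott's theorem supplies $v_t$.

The map $v_t-C\xi_t$ vanishes on $N_t$, so it is a linear function of the messages received by time $t$. Hence $u_t=S^{-1/2}(v_t-C\xi_t-C\chi_t)$ is a decoder. Now (6) and $\Pi\succeq0$ give (3). ∎

### B. Periods and margins

We consider two classes of plants.

**Assumption (N).** The matrices $A,B,D,Q,R$ are $n\times n$, normal, and commute with each other.

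This class includes independent first-order loops, circulant networks, and plants whose matrices are polynomials in the Laplacian of an undirected graph.

Let $U_A,U_B,U_D$ be the orthogonal polar factors of $A,B,D$, taken to be the identity on the kernels. They commute with all the data. Use the variables $U_A^{-t}x_t$, $U_A^{-t-1}U_Bu_t$ and $U_A^{-t-1}U_Dw_t$. This replaces $A,B,D$ by their positive semidefinite polar parts, and changes neither Problem 1 nor (4). After an orthogonal change of basis, $\Lambda,E,C$ are diagonal and $\lambda_i:=\Lambda_{ii}\ge0$. The *modes* are the coordinates with $c_i:=|C_{ii}E_{ii}|>0$, scaled so that $E_{ii}=1$.

For the second class, let $(\Lambda_u,E_u,C_u)$ be a diagonal block of the reduced system whose eigenvalues have modulus greater than one. Its Gramians are

$$\Gamma=\sum_{s\ge1}\Lambda_u^{-s}E_uE_u^*(\Lambda_u^{-s})^*,\qquad\Theta=\sum_{s\ge0}(\Lambda_u^{-s})^*C_u^*C_u\Lambda_u^{-s}.$$

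**Assumption (S).** In some complex basis, $\Lambda=\Lambda_u\oplus\Lambda_s$ with $\Lambda_u=\operatorname{diag}(\lambda_i)$ and $|\lambda_i|>1$, and the following hold.

1. The block $(\Lambda_s,E_s,C_s)$ is stable, with $\ell^2$ gain at most $1/2$.
2. The rows of $E_u$ have norm one, and the columns of $C_u$ have norms $c_i>0$.
3. For some $\kappa\ge1$, each of $\kappa\Gamma$ and $\kappa\Theta$ dominates the diagonal part of $\Gamma$ and $\Theta$, respectively, in the semidefinite order.
4. For every $i$, $\ln\big((|\lambda_i|-1)/c_i\big)\ge64+4\ln(n\kappa)$.

Here the *modes* are the coordinates of the unstable block. No commutation is required, and the plant may have a single input.

In both classes, mode $i$ obeys $\xi^i_{t+1}=\lambda_i\xi^i_t+\omega^i_t$, where $\omega^i=(E\omega)_i$.

**Definition 1.** Let $G_k$ be the $k\times k$ lower triangular matrix with entries $c_i|\lambda_i|^{t-s}$ for $t\ge s$. The *period* of mode $i$ is $h_i=\min\{k\ge1:\|G_k\|>1\}$. If $|\lambda_i|>1$, put

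$$a_i=\ln|\lambda_i|,\qquad\sigma_i=\frac{c_i}{|\lambda_i|-1},\qquad m_i=\max\{1,\ln(1/\sigma_i)\}.$$

Otherwise put $m_i=1$. We call $m_i$ the *margin*, and write $j_i=\lfloor\log_2h_i\rfloor$ and $k_i=\lfloor\log_2m_i\rfloor$.

Sending $\xi^i$ every $h_i$ steps gives $c_i\|\xi^i\|_t\le\|\omega^i\|$ on $N_t$. Modes with $h_i=\infty$ satisfy this without any message, and we discard them.

We will repeatedly use one representation of an unstable block. Extend $\omega$ and $\xi$ by zero to negative times. Then, for every integer $\tau$,

$$\xi^u_\tau=\Lambda_u^\tau z-\eta_\tau,\qquad z=\sum_{s\ge0}\Lambda_u^{-s-1}E_u\omega_s,\qquad\eta_\tau=\sum_{s\ge\tau}\Lambda_u^{\tau-s-1}E_u\omega_s.\tag{7}$$

For a single mode, Young's inequality gives $c_i\|\eta^i\|\le\sigma_i\|\omega^i\|$.

**Lemma 2.** *Let $|\lambda_i|>1$. If $\sigma_i\le2$, then $a_ih_i\ge0.4\,m_i$. If $m_i\ge64$ and $h_i\ge32$, then $m_i\le a_ih_i\le3m_i$.*

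*Proof.* Drop the index and take $\lambda>1$. From $1<\|G_h\|\le\sigma(\lambda^h-1)$ we get $ah>\ln(1+1/\sigma)$. This gives both lower bounds.

For the upper bound, let $k=\lceil2m/a\rceil$ and apply (7) to $\omega_s=\lambda^{-s-1}$:

$$\|G_k\|\ge\sigma\frac{\sqrt{\lambda^{2k+2}-1}}{\lambda+1}-\sigma\ge\frac{e^m}3-e^{-m}>1.$$

Thus $a(h-1)<2m$, and $ah\le3m$ follows from $h\ge32$. ∎

## IV. FROM MODES TO RATES

Subsection IV-A develops the tools that bound an arbitrary encoder from below. Subsection IV-B constructs an encoder. Subsection IV-C shows that the two bounds agree up to constants.

### A. Modes that cannot share messages

We begin with modes whose costs always add up.

**Lemma 3.** *Under (N), $\rho(\gamma)\ge\sum1/(6h_i)$, where the sum is over the modes with $\lambda_i\le1$ or $\sigma_i>2$.*

*Proof.* Fix such a mode. We find a trajectory supported in $(0,6h)$ with $c\|\xi\|>\|\omega\|$. For every trajectory with $\xi_0=0$,

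$$\sum_{\tau<k}\omega_\tau^2=\lambda\sum_{\tau<k}(\xi_{\tau+1}-\xi_\tau)^2+(1-\lambda)^2\|\xi\|_k^2+\lambda(1-\lambda)\xi_k^2.\tag{8}$$

If $\lambda\le1$, choose $\xi_1,\dots,\xi_h$ with $c^2\|\xi\|_h^2>\sum_{\tau<h}\omega_\tau^2$, and reflect by setting $\xi_{2h+1-\tau}=\xi_\tau$. This doubles the output energy and the first two terms on the right of (8). It removes the last term, which was nonnegative. So the strict inequality persists.

If $1<\lambda<1+c/2$, then $1<\|G_h\|\le2((1+c/2)^h-1)$, so $ch>0.8$. Take $\xi_\tau=\sin(\pi\tau/(6h))$ on $[0,6h]$. By (8),

$$\frac{\|\omega\|^2}{\|\xi\|^2}\le\frac{(1+c/2)\pi^2}{36h^2}+\frac{c^2}4\le0.61c^2+0.25c^2<c^2.$$

Now shift each mode's trajectory by multiples of $6h_i$. The shifts that end by time $t$ have mutually orthogonal inputs and mutually orthogonal outputs. Their inputs span a space of dimension $\sum\lfloor t/(6h_i)\rfloor$, which meets $N_t$ only at zero by (5). Since $N_t$ has codimension at most $r(t)$, the claim follows. ∎

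For the other modes, we track what the messages reveal about the vector $z$ in (7). In the next lemma, the values of $\omega$ may be confined to a fixed subspace, with $E_u$ restricted accordingly.

**Lemma 4.** *Consider an unstable block with $\Gamma\succ0$. Suppose that $\|C_u\xi^u\|_t+\|C_u\eta\|\le3\|\omega\|$ on $N_t$ for all $t$. Then there are positive definite matrices $P_0\preceq P_1\preceq\cdots$ with $\operatorname{rank}(P_t-P_s)\le r(t)-r(s)$ for $s\le t$, and*

$$\frac19\sum_{\tau=0}^t|C_u\Lambda_u^\tau z|^2\le P_t(z)\le\Gamma^{-1}(\Lambda_u^tz).\tag{9}$$

*Proof.* Let $Z$ be the map $\omega\mapsto z$, and define

$$P_t(z)=\min\{\|\omega\|^2:\omega\in N_t,\ Z\omega=z\}.$$

Inputs supported in $[t,\infty)$ belong to $N_t$, which gives the upper bound. The lower bound follows from (7).

We have $P_t^{-1}=Z\operatorname{Proj}_{N_t}Z^*$. The spaces $N_t$ decrease, and $N_t$ has codimension at most $r(t)-r(s)$ in $N_s$. Since $P_t-P_s=P_t(P_s^{-1}-P_t^{-1})P_s$, the remaining claims follow. ∎

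We need a measure of growth that interpolates between rank and volume. Let $0\prec P\preceq P'$. For a subspace $V$, put

$$\delta(V)=\ln\frac{\det(P'|_V)}{\det(P|_V)},\qquad\delta(\{0\})=0.$$

Let $V_0$ be a hyperplane of $V$, and let $p,p'$ be the minima of $P,P'$ on a nonzero coset of $V_0$ in $V$. The Schur complement formula gives

$$\delta(V)=\delta(V_0)+\ln(p'/p)\ge\delta(V_0).\tag{10}$$

For a subspace $Y$ and $\mu>0$, define

$$\Delta^Y_\mu(P,P')=\inf_{V\subseteq Y}\left\{\operatorname{codim}_YV+\frac{\delta(V)}\mu\right\}.$$

This quantity has three elementary properties.

- It is nonnegative and nonincreasing in $\mu$.
- It is at most $\operatorname{rank}(P'-P)$: take $V=Y\cap\ker(P'-P)$.
- It satisfies the triangle inequality along $P\preceq P'\preceq P''$: intersect the two trial subspaces and use (10).

The next lemma is the key step. A coordinate that grows by much more than its uncertainty contributes almost one unit to $\Delta$, however the encoder mixes it with the others.

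**Lemma 5.** *Let $Y=Y_0\oplus\mathbb Cf$, and let $\phi$ be the functional on $Y$ with kernel $Y_0$ and $\phi(f)=1$. Suppose that $\theta\ge0$, $\ln(b'/b)\ge\mu$, and*

$$P(f)\le b,\qquad P'(f)\le b',\qquad P'(z)\ge e^{-\theta}b'|\phi(z)|^2\quad(z\in Y).$$

*Then*

$$\Delta^Y_\mu(P,P')\ge\Delta^{Y_0}_\mu(P,P')+1-\frac{\theta+\ln16}\mu.$$

*Proof.* Given a trial space $V\subseteq Y$, we find a trial space in $Y_0$ whose value is smaller by the stated amount. If $V\subseteq Y_0$, use $V$ itself.

Otherwise let $V_0=V\cap Y_0$, and let $p,p'$ be the minima of $P,P'$ on $\{z\in V:\phi(z)=1\}$. Then $p'\ge e^{-\theta}b'$.

If $p\le4b$, use $V_0$. Its codimension in $Y_0$ equals that of $V$ in $Y$, and (10) gives $\delta(V)-\delta(V_0)\ge\mu-\theta-\ln4$.

If $p>4b$, then $f\notin V$. Use $V_1=\{z-\phi(z)f:z\in V\}$. It has the same dimension as $V$, so $\operatorname{codim}_{Y_0}V_1=\operatorname{codim}_YV-1$. The set $\{z-f:z\in V,\ \phi(z)=1\}$ is a nonzero coset of $V_0$ in $V_1$. By the triangle inequality, the minima $q,q'$ of $P,P'$ on it satisfy

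$$q\ge(\sqrt p-\sqrt b)^2\ge p/4,\qquad q'\le(\sqrt{p'}+\sqrt{b'})^2\le4e^\theta p'.$$

By (10), $\delta(V_1)\le\delta(V)+\theta+\ln16$. ∎

### B. Modes that can share messages

A fast mode with a large margin can carry a slow mode with a smaller margin. The slow mode is added to a sample of the fast one at an amplitude that the fast one tolerates. Because the fast mode is unstable, its later samples determine its earlier value accurately, and this uncovers the slow mode.

Fix a *class* of modes that have $h_i\ge32$ and $m_i\ge64$, and that share the same values of $j_i\bmod6$ and $k_i\bmod3$. Put $p_i=2^{j_i-5}$. By Lemma 2,

$$h_i/64<p_i\le h_i/32,\qquad m_i/64\le a_ip_i\le m_i/8.\tag{11}$$

A *stream* makes one transmission at every multiple of its period. A *slot* of period $p$ consists of the transmissions of one stream in one residue class modulo $p$. Each slot has a stack of modes. Its *label* is the value of $k_i$ for the mode on top.

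**Algorithm 1 (Stacking the modes).** Start with no streams. Process the modes in increasing lexicographic order of $(j_i,k_i)$. For mode $i$:

1. Split every existing slot into slots of period $p_i$, each inheriting its stack.
2. Among the slots with label greater than $k_i$, select one with the least label. If there is none, open a stream of period $p_i$ and select it as a slot with an empty stack.
3. Push $i$ on the selected stack.

When all modes have been processed, a transmission at time $\tau$ whose slot has stack $J$ sends

$$\sum_{l\in J}g_l\xi^l_\tau,\qquad g_l=e^{-m_l/2}\sqrt{|\lambda_l|^2-1}.\tag{12}$$

**Lemma 6.** *Algorithm 1 uses at most $64W$ transmissions per step on average.*

*Proof.* This is a weighted form of the patience sorting argument. Let $F(k)$ be the total frequency of slots with label at most $k$. Let $\Psi(k)$ be the maximum of $\sum1/p_i$ over aligned sets of processed modes with $k_i\le k$. We show by induction that $F\le\Psi$.

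Splitting does not change $F$. Suppose mode $i$ is placed on a slot with label $k'$, where $k'=\infty$ for a new stream. Then $F(k)$ changes only for $k_i\le k<k'$. No label lies strictly between $k_i$ and $k'$, so for these $k$,

$$F_{\rm new}(k)=F_{\rm old}(k_i)+1/p_i\le\Psi_{\rm old}(k_i)+1/p_i\le\Psi_{\rm new}(k).$$

The last inequality holds because every processed mode $l$ has $j_l\le j_i$. Finally, $\Psi\le64W$ by (11). ∎

**Lemma 7.** *Let $m_*$ be the least margin in the class. If all messages (12) vanish up to time $t$, then, summing over the class,*

$$\sum_ic_i^2\|\xi^i\|_t^2\le e^{-m_*/2}\sum_i\|\omega^i\|^2.$$

*Proof.* Write $l\prec i$ if $l$ lies below $i$ in a stack. Labels strictly decrease up a stack, so the processing order forces $j_l<j_i$. Therefore

$$l\prec i\quad\Longrightarrow\quad m_i\le m_l/4\quad\text{and}\quad p_i/p_l\in\{64,64^2,\dots\}.\tag{13}$$

The modes below a given mode form a single chain. At most $q$ modes $i\succ l$ have $p_i=qp_l$, since they occupy disjoint parts of the slot selected for $l$.

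Put $\Omega^2=\sum_i\|\omega^i\|^2$ and $\zeta_i=e^{-m_i}\sqrt{|\lambda_i|^2-1}\,\lambda_i^tz_i$. By (7) and the inequality $c_i|\lambda_i|\le e^{-m_i}(|\lambda_i|^2-1)$,

$$c_i\|\xi^i\|_t\le|\zeta_i|+e^{-m_i}\|\omega^i\|.\tag{14}$$

We bound $\zeta$ by selecting one message for each mode.

Extend the schedule periodically to negative times, where all messages vanish. For mode $i$, select the transmission carrying $i$ whose age $s_i=t-\tau_i$ lies in $[p_i,2p_i)$. By (13), different modes select different transmissions. If $J_i$ is the stack of the selected transmission, then (7) gives

$$\sum_{l\in J_i}e^{m_l/2}\lambda_l^{-s_i}\zeta_l=\varepsilon_i,\qquad\varepsilon_i:=\sum_{l\in J_i}g_l\eta^l_{\tau_i}.\tag{15}$$

*The right side is small.* The functionals $\omega^l\mapsto\sqrt{|\lambda_l|^2-1}\,\eta^l_\tau$ on $\ell^2(\mathbb Z)$ have Gram entries of modulus $e^{-a_l|\tau-\tau'|}$. Transmissions carrying $l$ are $p_l$ apart, and $a_lp_l\ge1$. Their Gram matrix therefore has norm at most $(e+1)/(e-1)<3$. Every stack satisfies $\sum e^{-m_l}\le2e^{-64}$. By Cauchy–Schwarz,

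$$|\varepsilon|^2\le6e^{-64}\Omega^2\le\Omega^2/16.$$

*The left side is diagonally dominant.* By (11), the coefficient of $\zeta_i$ in equation $i$ has modulus at least $e^{m_i/4}$. Divide that equation by this coefficient. We bound the remaining entries in row $i$.

- If $l\succ i$, the entry has modulus at most $e^{m_l/2-m_i/4}\le e^{-m_i/8}$. The row has at most $m_i$ such entries.
- If $l\prec i$ and $q=p_i/p_l$, the entry has modulus at most $e^{m_l/2-m_lq/64}\le e^{-q/2}$.

Let $q$ range over the positive powers of $64$. The off-diagonal absolute row sums and column sums are bounded, respectively, by

$$64e^{-8}+\sum_qe^{-q/2}\qquad\text{and}\qquad\sum_{k\ge6}e^{-2^k/8}+\sum_qqe^{-q/2}.$$

Both are less than $1/2$, so the off-diagonal part has spectral norm less than $1/2$. Hence $|\zeta|\le2e^{-m_*/4}|\varepsilon|\le\frac12e^{-m_*/4}\Omega$. Combining this with (14) and $e^{-m_*}\le\frac12e^{-m_*/4}$ proves the lemma. ∎

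### C. The rate formula

We can now prove the main result.

**Theorem 1.** *Under Assumption (N) or Assumption (S),*

$$\frac W{262}\le\rho(\gamma)\le2500\,W.$$

*The upper bound is achieved with a periodic schedule in which each message depends only on the current state.*

*Proof. Lower bound.* Fix a valid encoder. Under (S), take the whole unstable block. Under (N), take the block of modes with $\lambda_i>1$ and $\sigma_i\le2$, confine the input to those coordinates, and put $\kappa=1$. Lemma 4 applies. Indeed, the two terms in its hypothesis are at most $\|\omega\|$ and $2\|\omega\|$ under (N), and at most $\frac32\|\omega\|$ and $\sum\sigma_i\|\omega\|\le\|\omega\|$ under (S).

Let $f_i$ be the coordinate vectors, and put $b_{i,t}=\kappa(|\lambda_i|^2-1)|\lambda_i|^{2t}$. We have

$$\Gamma_{ii}=(|\lambda_i|^2-1)^{-1},\qquad\Theta_{ii}\ge\sigma_i^2(|\lambda_i|^2-1)/4.$$

Choose $t_0$ such that the partial sum of $\Theta$ up to $s=t_0$ dominates $\Theta/2$. For $t\ge t_0$, (9) gives

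$$P_t(f_i)\le b_{i,t},\qquad P_t(z)\ge\frac{\sigma_i^2}{72\kappa^2}\,b_{i,t}|z_i|^2\ge e^{-7m_i}b_{i,t}|z_i|^2.\tag{16}$$

The last step uses $\sigma_i\ge e^{-m_i}$, $\kappa\le e^{m_i/4}$ and $m_i\ge1$.

Take an aligned set in this block and number it $1,\dots,q$ in aligned order. Define

$$T_i=2^{j_i+7},\qquad\mu_i=40\cdot2^{k_i},\qquad Y_i=\operatorname{span}(f_i,\dots,f_q),\qquad Y_{q+1}=\{0\}.$$

Alignment implies that $T_i$ divides $T_{i+1}$ and that $\mu_i\le\mu_{i+1}$. By Lemma 2,

$$\ln\frac{b_{i,t+T_i}}{b_{i,t}}=2a_iT_i\ge51m_i\ge\mu_i,\qquad7m_i+\ln16\le\frac{\mu_i}2.$$

Thus (16) and Lemma 5 give, for all $t\ge t_0$,

$$\Delta^{Y_i}_{\mu_i}(P_t,P_{t+T_i})\ge\Delta^{Y_{i+1}}_{\mu_i}(P_t,P_{t+T_i})+\tfrac12.\tag{17}$$

Let $T$ be a multiple of $T_q$. Cut $[t_0,t_0+T]$ into consecutive intervals of length $T_i$, and let $\Phi_i$ be the sum of the left side of (17) over these intervals. Put $\Phi_{q+1}=0$. Sum (17), merge intervals using the triangle inequality, and increase $\mu_i$ to $\mu_{i+1}$. This yields $\Phi_i\ge\Phi_{i+1}+T/(2T_i)$. The rank bound now gives

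$$r(t_0+T)\ge\Phi_1\ge\sum_{i=1}^q\frac T{2T_i}\ge\frac T{256}\sum_{i=1}^q\frac1{h_i}.$$

Since $r$ is nondecreasing, every aligned set in this block has $\sum1/h_i\le256\rho(\gamma)$. Under (N), the other modes contribute at most $6\rho(\gamma)$ by Lemma 3. Hence $W\le262\rho(\gamma)$.

*Upper bound.* Modes with a common value of $j_i$ form an aligned set, and so do modes with a common value of $k_i$. Divide the modes into three groups.

1. Send each mode with $h_i<32$ at every step. This costs at most $\sum_{j=0}^42^{j+1}W=62W$.
2. Send each remaining mode with $m_i<64$ every $h_i$ steps. This costs at most $6W$.
3. Split the rest into $18$ classes and apply Algorithm 1 to each. By Lemma 6, this costs at most $1152W$.

Under (N), the groups and classes use disjoint input coordinates. Adding their squared bounds, with Lemma 7 for the third group, gives (5).

Under (S), the second group is empty, and the modes in the first vanish up to time $t$ on $N_t$. Since $\|\omega^i\|\le\|\omega\|$, Lemma 7 and Cauchy–Schwarz give

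$$\|C\xi\|_t\le\tfrac12\|\omega\|+\sum_ic_i\|\xi^i\|_t\le\left(\tfrac12+ne^{-\min_im_i/4}\right)\|\omega\|\le\|\omega\|.$$

A complex message costs two real ones, so the rate is at most $2440W$ in either case. Lemma 1 supplies a decoder for the same encoder applied to $x$. ∎

## V. TWO SHARP LAWS

The constants in Theorem 1 are large. This section gives two results with exact constants, starting from an example that can be checked by hand.

### A. The largest saving from joint encoding

Any pair $0<c<\lambda$ occurs as a mode of a scalar plant, at any prescribed $\gamma>0$. To see this, choose $\varphi<1$ so close to $1$ that $\vartheta:=c^2/(\lambda^2\varphi)<\varphi$ and $\lambda^2(1-\varphi)<1$. Set

$$A=\lambda(1-\vartheta),\quad B=1,\quad D=\gamma\sqrt\vartheta,\quad R=\frac{1-\varphi}{\varphi(1-\vartheta)},\quad Q=1-\lambda^2(1-\vartheta)(1-\varphi).$$

Recursion (4) becomes $\Pi\mapsto Q+A^2\Pi/(1+(R^{-1}-\vartheta)\Pi)$. This map is increasing, concave and positive at zero, and it fixes $1$. Thus $\Pi=1$, which gives $M>0$, $\Lambda=\lambda$ and $CE=c$.

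**Example 1.** Take two independent loops with $(\lambda_1,c_1)=(10,1.2)$ and $(\lambda_2,c_2)=(2,0.5)$. Their periods are $1$ and $2$, so separate encoding costs $3/2$ messages per step. Send instead $3\xi^1_\tau+\xi^2_\tau$ at every step, where superscripts denote coordinates. On $N_t$, for $\tau<t$, we find $\xi^2_{\tau+1}=(3\omega^1_\tau+5\omega^2_\tau)/4$. Hence

$$|C\xi_{\tau+1}|^2=0.41\,|\xi^2_{\tau+1}|^2\le0.88\,|\omega_\tau|^2.$$

One message per step is therefore enough.

**Theorem 2.** *Let $H_n=1+\frac12+\dots+\frac1n$. Under (N),*

$$\frac1{H_n}\sum_i\frac1{h_i}\le\rho(\gamma)\le\sum_i\frac1{h_i}.$$

*In particular, $1/h_i$ is the exact minimal rate of mode $i$ alone. For every $n$ and $\gamma>0$, there are $n$ independent scalar loops with $h_i=i$ and $\rho(\gamma)=1$.*

*Proof.* Separate sampling gives the upper bound. For the lower bound, sort the periods increasingly and fix $k$ and $s$. Each of the first $k$ modes has an input supported in $[s,s+h_k)$ that violates the inequality in (5) at time $s+h_k$. So does every nonzero linear combination of these inputs. All of them lie in $N_s$, so at least $k$ messages must be sent in $(s,s+h_k]$. Thus $1/h_k\le\rho(\gamma)/k$, and summing over $k$ gives the bound.

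For the last claim, take $\lambda_i=K^{4^{n-i}}$ and $c_i=\lambda_i^{3/2-i}$, with $K$ large. For fixed $k$, mode $i$ has $\|G_k\|=(1+o(1))\lambda_i^{k-i+1/2}$ as $K\to\infty$. Hence $h_i=i$ and $\rho(\gamma)\ge1$.

Send $\sum_i\lambda_i\xi^i_\tau$ at every step. For $\omega\in N_t$, put $\beta_i=\lambda_i^{t+1}z_i$. By (7),

$$\Big|\sum_i\beta_i\lambda_i^{-s}\Big|\le2n\|\omega\|,\qquad s=0,\dots,n-1.$$

Combine these sums using the coefficients of the polynomial $\prod_{l\ne i}(X-\lambda_l^{-1})$, whose absolute values add up to at most $2^n$. This isolates $\beta_i$. Since $|\lambda_i^{-1}-\lambda_l^{-1}|\ge1/(2\min\{\lambda_i,\lambda_l\})$, we obtain

$$|\beta_i|\le n4^n\lambda_i^{i-1}\prod_{l>i}\lambda_l\;\|\omega\|\le n4^n\lambda_i^{i-2/3}\|\omega\|.$$

Using (7) again,

$$c_i\|\xi^i\|_t\le\frac{2c_i|\beta_i|}{\lambda_i}+\sigma_i\|\omega\|\le\left(2n4^n\lambda_i^{-1/6}+\sigma_i\right)\|\omega\|.$$

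The coefficient is independent of $t$ and tends to zero as $K\to\infty$. The encoder is therefore valid for large $K$. ∎

### B. Large gains

For a fixed plant and large $\gamma$, the unstable modes all have margins close to $\ln\gamma$, so one expects their costs to add. The next result confirms this without assuming (N) or (S).

**Theorem 3.** *Let $(A,B)$ be stabilizable, $Q,R\succ0$, and $D$ invertible. Counting eigenvalues of $A$ with algebraic multiplicity,*

$$\lim_{\gamma\to\infty}\rho(\gamma)\ln\gamma=\sum_{|\lambda(A)|>1}\ln|\lambda(A)|.$$

*Proof.* By (4), $\Pi$ is nonincreasing in $\gamma$. Its limit is positive semidefinite and solves the LQR Riccati equation. Hence $\Lambda\to A$, $\gamma E\to D$, $S\to S_\infty$ and $C\to C_\infty$. Since $Q\succ0$, the matrix $A-BS_\infty^{-1/2}C_\infty$ is stable. Thus $(C_\infty,A)$ is detectable.

Let $\varrho_j$ be the distinct moduli of the eigenvalues of $A$, with multiplicities $n_j$. For large $\gamma$, let $F_j$ be the real spectral projection of $\Lambda$ for the eigenvalues whose moduli tend to $\varrho_j$. These projections converge. Below, $K$ denotes constants independent of $\gamma$ and of time.

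*Upper bound.* Fix $0<\epsilon<1$ and put $\alpha_j=\ln\max\{1,\varrho_j\}+\epsilon$. The contour integral for $\Lambda^kF_j$ gives $\|\Lambda^kF_j\|\le Ke^{k\alpha_j}$. Send $F_j\xi$, using $n_j$ scalars, every $p_j=\lfloor(1-\epsilon)\ln\gamma/\alpha_j\rfloor$ steps. On $N_t$, Young's inequality gives

$$\|F_j\xi\|_t\le\|E\|\sum_{k<p_j}\|\Lambda^kF_j\|\,\|\omega\|\le K\gamma^{-\epsilon}\|\omega\|.$$

This encoder is valid for large $\gamma$. Therefore $\limsup\rho(\gamma)\ln\gamma\le\sum_jn_j\alpha_j/(1-\epsilon)$, and we let $\epsilon\to0$.

*Lower bound.* Let $U$ be the sum of the ranges of the $F_j$ with $\varrho_j>1$. We may assume $U\ne\{0\}$. Fix a valid encoder, confine the input to $E^{-1}U$, and put $\Lambda_u=\Lambda|_U$. Then $\Gamma^{-1}\preceq K\gamma^2I$ and $\|C_u\eta\|\le K\gamma^{-1}\|\omega\|$, so Lemma 4 applies for large $\gamma$.

By detectability and continuity, $(C_u,\Lambda_u)$ is observable, uniformly for large $\gamma$. Hence (9) gives

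$$K^{-1}|\Lambda_u^tz|^2\le P_t(z)\le K\gamma^2|\Lambda_u^tz|^2\qquad(t\ge n).$$

It follows that $P_t\preceq K\gamma^2P_{t-1}$ for $t>n$, with $K$ independent of the encoder. By the rank bound, each message increases $\ln\det P_t$ by at most $\ln(K\gamma^2)$. On the other hand, $\ln\det P_t\ge2t\ln|\det\Lambda_u|-K$. Therefore

$$\rho(\gamma)\ge\frac{2\ln|\det\Lambda_u|}{\ln(K\gamma^2)}.$$

Multiplying by $\ln\gamma$ and letting $\gamma\to\infty$ finishes the proof. ∎

## VI. CONCLUSIONS AND FUTURE WORKS

For plants satisfying (N) or (S), the minimal rate of linear, time-triggered scalar transmissions is the last-passage value (1), up to universal constants. Up to those constants, modes can share messages exactly when the faster ones have the larger margins. Under (N), the largest possible saving is the harmonic number. When $D$ is invertible, the rate at large gains is governed by the same sum of logarithms as in the data-rate theorem.

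We have not obtained a formula at finite $\gamma$ for plants outside these two classes. The best constants in Theorem 1, and the effect of event-triggered timing, also remain open.
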